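\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Singular control with submodular, non-convex costs\\
for multidimensional L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted singular control of a L\'evy process in $\R^d$, in which $k$ coordinates can be pushed down at state-dependent marginal costs of gradient form. The noise may be degenerate, and no convexity is assumed. Besides moment, growth and coercivity conditions, we require that a reduced running cost be submodular in the controlled coordinates (no restriction if $k=1$), and that its derivatives in those coordinates satisfy a one-sided Lipschitz bound.

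We construct an index function $\ell$ that solves the problem for all values $\lambda$ of an additional proportional price of control: the smallest control that keeps the state in $\{\ell\le\lambda\}$ exists and is optimal. For almost every $\lambda$ this set has locally finite perimeter. If the derivatives are $M$-Lipschitz, then so is $\ell$. In that case the free boundary is rectifiable for almost every $\lambda$, and its area in a set $B$, integrated over $\lambda$, is at most $M$ times the volume of $B$. At exceptional prices the free boundary can have positive volume, even for smooth costs. In dimension one, $\ell$ extends the Wiener--Hopf averaging function of Mordecki, Muler and Oli\'u beyond the case of a single barrier.
\end{abstract}

\section{Introduction}

The optimal policy in a singular control problem is expected to keep the state in some set with the least possible effort. To prove this, one usually has to know the shape of the set first, and that knowledge usually comes from convexity.

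For a general real L\'evy process, Noba and Yamazaki \cite{NY} showed that the set is a half-line when the running cost $f$ is convex and the marginal control cost $c$ is constant. Mordecki, Muler and Oli\'u \cite{MMO} allowed $c$ to depend on the state. Through an optimal stopping problem, they located the barrier at the root of
\begin{equation}\label{eq:Qintro}
Q(x)=\E\,(f'-r)(x+I),\qquad r=(\delta-\LL)c,
\end{equation}
under a sign and monotonicity condition on $Q$. Here $\delta$ is the discount rate, $\LL$ is the generator, and $I$ is the infimum of the process up to an independent exponential time. Some condition of this kind is needed, since state-dependent costs can lead to several barriers even for Brownian motion \cite{JMP}. This leaves two questions. What is the optimal policy when the condition fails? And what takes the place of $Q$, especially in several dimensions, where \eqref{eq:Qintro} is unavailable?

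We answer these questions for a L\'evy process in $\R^d$ whose first $k$ coordinates can be pushed down at marginal costs $c_i=\partial_iC$. The hypotheses concern the \emph{reduced cost} $g=f+(\LL-\delta)C$. Apart from moment, growth and coercivity conditions there are two:
\begin{itemize}
\item $g$ is submodular in the controlled coordinates, which is automatic when $k=1$;
\item $\partial_1g,\dots,\partial_kg$ decrease at rate at most $M$ along the directions of some open cone.
\end{itemize}
No ellipticity and no regularity of the jump measure are required. We add a constant $\lambda/\delta$ to every marginal cost, call $\lambda$ the \emph{price}, and treat all prices together.

Theorem \ref{T:index} solves this family of problems. There is one function $\ell$, given by a min--max formula, such that at every price the smallest control keeping the state in $\{\ell\le\lambda\}$ is optimal. This control is a functional of the driving path. Its construction uses no smoothness of the value function or of the boundary.

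Theorem \ref{T:boundary} concerns the free boundary. For almost every price, $\{\ell\le\lambda\}$ has locally finite perimeter. If the $\partial_ig$ are $M$-Lipschitz, the free boundary is rectifiable for almost every price, and
\[
\int_\R\mathcal H^{d-1}\bigl(B\cap\{\ell=\lambda\}\bigr)\,d\lambda\le M\operatorname{vol}(B).
\]
For a given $g$, this bound does not depend on the noise. An exceptional set of prices is unavoidable: for every square-integrable L\'evy process there are smooth costs whose free boundary at $\lambda=0$ has positive volume (Example \ref{X:wild}).

Theorem \ref{T:line} returns to the real line, assuming also that $g'(\pm\infty)=\pm\infty$. Barriers are optimal at all prices exactly when $Q$ is non-decreasing, and then $\ell=Q$. Whether or not this holds, if $g'(x)+Mx$ is non-decreasing then finitely many bands suffice for almost every price.

In several dimensions, the characterization of optimal controls as reflections has been studied mainly for diffusions with convex costs; see Soner and Shreve \cite{SS}, Chiarolla and Haussmann \cite{CH}, Kruk \cite{Kr}, and Dianetti and Ferrari \cite{DF}. The compactness methods of \cite{BR,Co} give optimal controls in a weak formulation, without describing them. De Angelis, Ferrari and Moriarty \cite{DFM} solved a particular non-convex problem in the plane and found both reflecting and repelling boundaries. On the line, band strategies are known to be optimal in dividend problems with one-sided jumps \cite{AM,APP}. For one-dimensional diffusions, Saarinen \cite{Sa} gives necessary and sufficient conditions for the optimality of a barrier. We know of no earlier general result on the optimal policy, or on the size of the free boundary, for non-convex costs and arbitrary multidimensional L\'evy noise.

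Several ideas in the proofs are borrowed. Indexing states by a critical price is due to Gittins and Whittle \cite{Wh}. In convex singular control it appears in the representation theorem of Bank and El Karoui \cite{BEK}, which was linked to the Wiener--Hopf factorization in \cite{Se,FS}. Our lattice comparisons are those of Topkis \cite{To}, and the min--max formula is modelled on that of isotonic regression \cite{BBBB}. Reflection as a least element is familiar from the orthant problem of Harrison and Reiman \cite{HR}. Viewing a monotone family of free boundaries as the level sets of one function comes from total variation denoising \cite{CCN} and from generic regularity in the obstacle problem \cite{Mo,FRS}.

The step that makes these ideas work here is the inclusion in Proposition \ref{P:discrete}(ii). It trades a displacement of the state for a change of price, uniformly over time discretizations. It controls the boundary, and it also forces the discrete optimal controls to converge to a reflection.

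Section \ref{S:main} states the assumptions and the theorems, Section \ref{S:proofs} proves them, and Section \ref{S:examples} gives examples.

\section{Main results}\label{S:main}

\subsection{Preliminaries}

Let $X=(X^1,\dots,X^d)$ be a L\'evy process with $X_0=0$, relative to a complete right-continuous filtration $\mathbf F$. Its Gaussian covariance $\Sigma$ and jump measure $\Pi$ may be degenerate or zero. Fix $\delta>0$ and $1\le k\le d$. We write $|x|$ for the Euclidean norm and $\|x\|=\max_i|x_i|$.

We identify $\R^k_+$ with $\R^k_+\times\{0\}\subset\R^d$, write $y\le x$ when $x-y\in\R^k_+$, and put
\[
s(x)=x_1+\dots+x_k.
\]
The coordinatewise minimum $y\wedge y'$ and maximum $y\vee y'$ are used only for points whose last $d-k$ coordinates agree.

\begin{assumption}\label{A:process}
One of the following holds, and the weight $W$ is defined accordingly.
\begin{itemize}
\item[\rm(P)] $\E\|X_1\|^p<\infty$ for some $p>1$, and $W(t)=(1+t)^p$.
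\item[\rm(E)] $\log\E e^{\pm\theta X^i_1}<\delta$ for some $\theta>0$ and all $i$, and $W(t)=e^{\theta t}$.
\end{itemize}
\end{assumption}

In both cases $W(a+b)\le W(a)W(b)$ and $\int_{|y|>1}W(\|y\|)\,\Pi(dy)<\infty$; see \cite[Theorem 25.3]{Sato}. The generator of $X$ is
\[
\LL u(x)=\E X_1\cdot\nabla u(x)+\tfrac12\operatorname{tr}\bigl(\Sigma\nabla^2u(x)\bigr)
+\int\bigl(u(x+y)-u(x)-y\cdot\nabla u(x)\bigr)\Pi(dy).
\]

The running cost is a continuous function $f\colon\R^d\to\R$. The marginal cost of lowering coordinate $i\le k$ is $c_i=\partial_iC$, where $C$ is twice continuously differentiable. Moving the state from $x$ to $y\le x$ therefore costs $C(x)-C(y)$, however the move is subdivided. For $d=1$ this is the convention of \cite{JMP,MMO}. Define
\[
g=f+(\LL-\delta)C,\qquad h_i=\partial_ig\quad(i\le k).
\]
For $d=1$ we write $h=h_1$. For smooth data this is the function $f'-r$ in \eqref{eq:Qintro}.

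\begin{assumption}\label{A:costs}
The derivatives $h_i$ exist and are continuous, and there is $\kappa>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] \textbf{Growth.} The functions $|f|$, $|C|$, $|\nabla^2C|$, $(1+\|x\|)|\nabla C|$ and $(1+\|x\|)|h_i|$ are bounded by $\kappa W(\|x\|)$.
\item[\rm(ii)] \textbf{Coercivity.} In case {\rm(P)}, $g(x)\ge\kappa^{-1}\|x\|^p-\kappa$. In case {\rm(E)}, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $h_i(x)\le\eta(x_i)$ for $i\le k$, where $\eta$ is non-decreasing, $\eta(-\infty)=-\infty$ and $\eta(t)\le\kappa W(|t|)$.
\end{itemize}
\end{assumption}

By (i), $\LL C$ and $g$ are continuous and bounded in absolute value by a multiple of $W(\|x\|)$. To meet (ii) one may add to $f$ a function of the uncontrolled coordinates, since this does not change the optimal controls.

\begin{assumption}\label{A:structure}
The reduced cost has the following properties.
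\begin{itemize}
\item[\rm(i)] \textbf{Submodularity.} $g(y\wedge y')+g(y\vee y')\le g(y)+g(y')$ whenever the last $d-k$ coordinates of $y$ and $y'$ agree.
\item[\rm(ii)] \textbf{One-sided Lipschitz bound.} There are a non-empty open cone $\Gamma\subset\R^d$ and $M\ge0$ such that
\[
h_i(x+z)\ge h_i(x)-M|z|\qquad(x\in\R^d,\ z\in\Gamma,\ i\le k).
\]
\end{itemize}
\end{assumption}

Condition (i) is void for $k=1$. For smooth $g$ it says that $\partial_i\partial_jg\le0$ for distinct $i,j\le k$. Condition (ii) holds with $\Gamma=\R^d$ exactly when the $h_i$ are $M$-Lipschitz. For $d=1$ and $\Gamma=(0,\infty)$ it says that $h(x)+Mx$ is non-decreasing. Neither condition limits the number of local minima of $g$.

\begin{definition}[Admissible controls]
A \emph{control} is an $\mathbf F$-adapted, right-continuous, non-decreasing process $D$ with values in $\R^k_+$. We set $D_{0^-}=0$. Given the initial state $x$, the controlled process is $X^D_t=x+X_t-D_t$. The control is \emph{admissible}, written $D\in\A$, if
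\[
\E\int_0^\infty e^{-\delta t}W(\rho_t)\,dt<\infty,
\qquad\text{where }\rho_t=\sup_{v\le t}\max\bigl(\|X_v\|,\|X_v-D_v\|\bigr).
\]
\end{definition}

The class $\A$ is closed under $\vee$ and $\wedge$. It contains every control that is dominated by an admissible one.

\begin{definition}[Reflecting controls]
Let $K\subset\R^d$ be closed. For a given path of $X$, a right-continuous non-decreasing function $a\colon[0,\infty)\to\R^k_+$ is \emph{feasible} if $x+X_t-a_t\in K$ for all $t\ge0$. A control $D$ is the \emph{reflecting control of $K$} if, almost surely, its path is feasible and $D\le a$ for every feasible $a$.
\end{definition}

For $K=\{y\colon y_i\le b,\ i\le k\}$ this is the barrier control $B^b$, with coordinates $(x_i+\sup_{v\le t}X^i_v-b)^+$. For a finite union of intervals of $\R$ that is unbounded below, it is a band strategy. For a general closed set it need not exist.

\subsection{The control problem and main results}

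For $D\in\A$, write $D^{i,c}$ for the continuous part of $D^i$, and let
\begin{multline*}
J_0(x,D)=\E\Bigl[\int_0^\infty e^{-\delta t}f(X^D_t)\,dt
+\sum_{i\le k}\int_0^\infty e^{-\delta t}c_i(X^D_{t^-})\,dD^{i,c}_t\\
+\sum_{t\ge0}e^{-\delta t}\bigl(C(X^D_t+\Delta D_t)-C(X^D_t)\bigr)\Bigr].
\end{multline*}
Replacing each $c_i$ by $c_i+\lambda/\delta$ gives the cost at price $\lambda\in\R$:
\[
J_\lambda(x,D)=J_0(x,D)+\lambda U(D),\qquad U(D)=\E\int_0^\infty e^{-\delta t}s(D_t)\,dt.
\]
The value function is $G_\lambda(x)=\inf_{D\in\A}J_\lambda(x,D)$.

\begin{definition}[The index]\label{D:index}
Let
\begin{equation}\label{eq:minmax}
m(x)=\inf_{\substack{D\in\A\\ D_0=0}}\ \
\sup_{\substack{D'\in\A,\ D'\ge D\\ \p(D'_0\ne0)>0}}\
\frac{J_0(x,D)-J_0(x,D')}{U(D')-U(D)}.
\end{equation}
The \emph{index} $\ell$ is the lower semicontinuous envelope of $m$. We put $K_\lambda=\{\ell\le\lambda\}$ and call $\partial K_\lambda$ the \emph{free boundary}.
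\end{definition}

\begin{theorem}\label{T:index}
Under Assumptions \ref{A:process}--\ref{A:structure}, the index is finite and locally bounded, and
\begin{equation}\label{eq:onesided}
\ell(x+z)\ge\ell(x)-M|z|\qquad(x\in\R^d,\ z\in\Gamma).
\end{equation}
For every initial state $x$ the following hold.
\begin{itemize}
\item[\rm(i)] For every $\lambda$, the reflecting control $D^\lambda$ of $K_\lambda$ exists, is admissible, and is optimal at price $\lambda$. It is adapted to the augmented filtration of $X$. The measure $dD^\lambda$ is carried by the times at which $X^{D^\lambda}_t\in\partial K_\lambda$.
\item[\rm(ii)] Every optimal control at price $\lambda$ dominates $D^\lambda$. For all but countably many $\lambda$, $D^\lambda$ is the only optimal control.
\item[\rm(iii)] For every $\lambda$,
\begin{equation}\label{eq:value}
G_\lambda(x)=\E\int_0^\infty e^{-\delta t}f(x+X_t)\,dt-\int_\lambda^\infty U(D^\mu)\,d\mu.
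\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{T:boundary}
Suppose that Assumptions \ref{A:process}--\ref{A:structure} hold.
\begin{itemize}
\item[\rm(i)] For almost every $\lambda$, the set $K_\lambda$ has locally finite perimeter.
\item[\rm(ii)] If the $h_i$ are $M$-Lipschitz, then $\ell=m$ is $M$-Lipschitz, $\partial K_\lambda\subset\{\ell=\lambda\}$, and
\begin{equation}\label{eq:area}
\int_\R\mathcal H^{d-1}\bigl(B\cap\{\ell=\lambda\}\bigr)\,d\lambda\le M\operatorname{vol}(B)
\end{equation}
for every Borel set $B$. For almost every $\lambda$, the free boundary is countably $\mathcal H^{d-1}$-rectifiable, and $\ell$ is differentiable with non-zero gradient at $\mathcal H^{d-1}$-almost all of its points.
\item[\rm(iii)] Suppose, in addition to the hypothesis of {\rm(ii)}, that there are a unit vector $\nu\in\R^d$ and $\varepsilon>0$ with $h_i(x+t\nu)\ge h_i(x)+\varepsilon t$ for all $x$, $t\ge0$ and $i\le k$. Then for every $\lambda$ the free boundary is the graph of an $(M/\varepsilon)$-Lipschitz function on $\nu^\perp$.
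\end{itemize}
\end{theorem}

The direction $\nu$ in (iii) need not be a direction of control, so (iii) does not require convexity either.

For $d=1$, let $S$ and $I$ be the supremum and infimum of $X$ on $[0,e_\delta]$, where $e_\delta$ is an independent exponential time of rate $\delta$. Put
\[
Q(x)=\E h(x+I),\qquad\underline h(x)=\inf_{y\ge x}h(y),\qquad\overline h(x)=\sup_{y\le x}h(y).
\]

\begin{theorem}\label{T:line}
Let $d=1$. Suppose that Assumptions \ref{A:process}--\ref{A:structure} hold and that $h(\pm\infty)=\pm\infty$.
\begin{itemize}
\item[\rm(i)] $\E\underline h(x+I)\le\ell(x)\le\E\overline h(x+I)$ for all $x$.
\item[\rm(ii)] $Q$ is non-decreasing if and only if, for every price, some barrier is optimal from all initial states. In that case $\ell=Q$.
\item[\rm(iii)] Suppose that $h(x)+Mx$ is non-decreasing. Let $N_\lambda(a,b)$ be the number of components of $\R\setminus K_\lambda$ whose right endpoint lies in $(a,b)$. Then, as an upper integral,
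\[
\int_\R N_\lambda(a,b)\,d\lambda\le M(b-a).
\]
For almost every $\lambda$, the set $K_\lambda$ is the union of a half-line $(-\infty,b_0]$ and finitely many compact intervals.
\end{itemize}
\end{theorem}

\begin{remark}
When $Q$ is non-decreasing, differentiating \eqref{eq:value} gives
\[
G_0'(x)=\delta^{-1}\E f'(x+X_{e_\delta})-\delta^{-1}\E Q^+(x+S).
\]
This is the optimal stopping value in \cite{MMO}. Our hypotheses do not contain all the cases treated there. We drop the shape condition on $Q$, but we add coercivity and Assumption \ref{A:structure}(ii), and our growth and admissibility conditions are somewhat stronger.
\end{remark}

\section{Proofs of the main results}\label{S:proofs}

\subsection{Reduction to a running cost}

\begin{lemma}\label{L:range}
The range $R_t=\sup_{v,v'\le t}\|X_v-X_{v'}\|$ satisfies
\[
\E\int_0^\infty e^{-\delta t}W(R_t)\,dt<\infty.
\]
In particular, bounded controls and barrier controls are admissible.
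\end{lemma}

\begin{proof}
It suffices to treat each coordinate, so let $d=1$. Let $O_j$ be the range of $X$ on $[j-1,j]$. Split $X$ into the sum of its jumps larger than $1$ in modulus and an independent process with bounded jumps. Then $O_1$ is at most the total variation of the first part plus twice the maximal modulus of the second. Hence $\E W(O_1)<\infty$ by \cite[Theorems 25.3 and 25.18]{Sato}.

In case (P), $R_n\le O_1+\dots+O_n$ gives $\E W(R_n)=O(n^p)$.

In case (E), if $v\in[j-1,j]$ and $v'\in[l-1,l]$ with $j<l$, then
\[
|X_{v'}-X_v|\le O_j+|X_{l-1}-X_j|+O_l,
\]
and the three terms are independent. Also $\E e^{\theta|X_t|}\le2e^{\delta't}$ for some $\delta'\in[0,\delta)$. Summing over $j\le l\le n$ gives $\E W(R_n)=O(n^2e^{\delta'n})$.

For a bounded control or a barrier control, $\rho_t\le R_t+\text{const}$.
\end{proof}

Put $g_\lambda=g-\lambda s$. By coercivity, $g_\lambda(y)\ge\|y\|-\text{const}$, uniformly for $\lambda$ in a bounded set. Therefore
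\[
\Phi_\lambda(x,D)=\E\int_0^\infty e^{-\delta t}g_\lambda(X^D_t)\,dt\in(-\infty,\infty]
\]
is defined for every control. An \emph{$n$-control} is a control that is constant on each interval $[j2^{-n},(j+1)2^{-n})$.

\begin{proposition}\label{P:reduction}
For $D\in\A$,
\begin{equation}\label{eq:reduction}
J_\lambda(x,D)=\Phi_\lambda(x,D)+C(x)+\lambda\E\int_0^\infty e^{-\delta t}s(x+X_t)\,dt.
\end{equation}
Moreover, there are bounded $n$-controls $D^{(n)}$ with $\Phi_\lambda(x,D^{(n)})\to\Phi_\lambda(x,D)$.
\end{proposition}

\begin{proof}
Let $Y=X^D$. Since $Y_t+\Delta D_t=Y_{t^-}+\Delta X_t$, It\^o's formula shows that
\begin{multline*}
e^{-\delta T}C(Y_T)-C(x)-\int_0^Te^{-\delta t}(\LL-\delta)C(Y_t)\,dt
+\sum_{i\le k}\int_0^Te^{-\delta t}c_i(Y_{t^-})\,dD^{i,c}_t\\
+\sum_{0\le t\le T}e^{-\delta t}\bigl(C(Y_t+\Delta D_t)-C(Y_t)\bigr)
\end{multline*}
is a local martingale starting at zero.

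Every state visited or crossed by an intervention up to time $n$ has norm at most $\|x\|+\rho_n$. At such states $|c_i|\le\text{const}\cdot W(\rho_n)/(1+\rho_n)$, while $s(D_n)\le2k\rho_n$. Thus all the terms above are bounded, uniformly in $T$, by a multiple of the integrable variable $\sum_ne^{-\delta n}W(\rho_n)$. Taking expectations and letting $T\to\infty$ gives \eqref{eq:reduction} for $\lambda=0$. The general case follows from $s(D_t)=s(x+X_t)-s(Y_t)$.

Let $D^{(n)}_t$ be $D_{2^{-n}\lfloor2^nt\rfloor}$ with each coordinate truncated at $n$. Then $D^{(n)}\le D$, and $D^{(n)}_t\to D_t$ at continuity points of $D$. Dominated convergence finishes the proof.
\end{proof}

We may therefore minimize $\Phi_\lambda$ in place of $J_\lambda$, and replace $J_0$ by $\Phi_0$ in \eqref{eq:minmax}. On $\A$, the functionals $\Phi_\lambda$ and $\Phi_0+\lambda U$ differ by a term that does not depend on the control. The next lemma uses only that $g$ is continuous, submodular and $O(W)$.

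\begin{lemma}\label{L:lattice}
Fix $x$, and let $D,D'\in\A$.
\begin{itemize}
\item[\rm(i)] $\Phi_\lambda(x,D\vee D')+\Phi_\lambda(x,D\wedge D')\le\Phi_\lambda(x,D)+\Phi_\lambda(x,D')$.
\item[\rm(ii)] If $D$ is optimal at price $\lambda$ and $D'$ is optimal at price $\mu>\lambda$, then $D'\le D$.
\item[\rm(iii)] Let $D^*$ be optimal at price $\lambda$. If $D^*_0=0$ almost surely, then $m(x)\le\lambda$. Otherwise $m(x)\ge\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is Assumption \ref{A:structure}(i), integrated along the paths. It implies
\begin{multline*}
\Phi_\lambda(x,D\vee D')+\Phi_\mu(x,D\wedge D')\\
\le\Phi_\lambda(x,D)+\Phi_\mu(x,D')-(\mu-\lambda)\bigl(U(D')-U(D\wedge D')\bigr).
\end{multline*}
In (ii), optimality then forces $U(D')=U(D\wedge D')$. Right-continuity gives $D'\le D$.

For (iii), note that the quotient in \eqref{eq:minmax}, minus $\lambda$, has the sign of $\Phi_\lambda(x,D)-\Phi_\lambda(x,D')$. If $D^*_0=0$, choose $D=D^*$ to get $m(x)\le\lambda$. Otherwise, given $D$ with $D_0=0$, choose $D'=D\vee D^*$. By (i) and optimality,
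\[
\Phi_\lambda(x,D')\le\Phi_\lambda(x,D)+\Phi_\lambda(x,D^*)-\Phi_\lambda(x,D\wedge D^*)\le\Phi_\lambda(x,D).
\]
Hence $m(x)\ge\lambda$.
\end{proof}

\subsection{The problem on a time grid}

\begin{proposition}\label{P:discrete}
There are sets $K^n_\lambda\subset\R^d$, for $n\ge0$ and $\lambda\in\R$, with the following properties.
\begin{itemize}
\item[\rm(i)] For each $x$, the set $\{y\in K^n_\lambda\colon y\le x\}$ has a greatest element $\pi(x)$, and $\pi$ is Borel. The $n$-control that applies $\pi$ to the state at each grid time minimizes $\Phi_\lambda(x,\cdot)$ among all $n$-controls.
\item[\rm(ii)] If $z\in\Gamma\cup\{0\}$ and $\mu\ge\lambda+M|z|$, then $K^n_\lambda-z\subset K^n_\mu$.
\item[\rm(iii)] There is $\kappa_1$ such that $x\in K^n_\lambda$ for all $n$ whenever $\lambda\ge\kappa_1W(\|x\|)$. In case {\rm(E)}, for each $\lambda$ there is $b$ such that $\{y\colon y_i\le b,\ i\le k\}\subset K^n_\lambda$ for all $n$.
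\end{itemize}
\end{proposition}

\begin{proof}
Put $\Delta=2^{-n}$, $\beta=e^{-\delta\Delta}$ and
\begin{equation}\label{eq:gamma}
\gamma_\lambda(y)=\E\int_0^\Delta e^{-\delta t}g_\lambda(y+X_t)\,dt.
\end{equation}
This function is continuous and tends to $\infty$ at infinity. Additive constants affect none of the sets below, so in the first two steps we assume $g_\lambda\ge0$.

\emph{Dynamic programming.} Starting from $V^0=0$, define
\[
T^j=\gamma_\lambda+\beta\E V^j(\cdot+X_\Delta),\qquad V^{j+1}(x)=\min_{y\le x}T^j(y).
\]
By induction and Fatou's lemma, these functions are lower semicontinuous and increase with $j$, and $T^j$ has compact sublevel sets. Conditioning at the grid times shows that $V^j(x)\le\Phi_\lambda(x,D)$ for every $n$-control $D$. In particular, $V^j$ and $T^j$ are at most $\Phi_\lambda(\cdot,0)$.

The limits $V_\lambda$ and $T_\lambda$ are thus finite and lower semicontinuous. By monotone convergence and compactness,
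\[
T_\lambda=\gamma_\lambda+\beta\E V_\lambda(\cdot+X_\Delta),\qquad V_\lambda(x)=\min_{y\le x}T_\lambda(y).
\]
Define
\[
K^n_\lambda=\{x\colon T_\lambda(x)\le T_\lambda(y)\text{ for all }y\le x\}.
\]

\emph{Proof of (ii) and (i).} Write $\varphi\succeq\varphi'$ if
\[
\varphi(y\wedge y')+\varphi'(y\vee y')\le\varphi(y)+\varphi'(y')
\]
for all $y,y'$ with the same last $d-k$ coordinates. This relation is preserved by sums, by pointwise limits, and by averaging both functions over the same translations. It is also preserved by the map $\varphi\mapsto\min_{y\le\,\cdot}\varphi(y)$. Indeed, $y\le x$ and $y'\le x'$ imply $y\wedge y'\le x\wedge x'$ and $y\vee y'\le x\vee x'$.

Take $z$ and $\mu$ as in (ii). The function $g_\lambda(\cdot+z)-g_\mu$ is non-decreasing, because its $i$th derivative is $h_i(\cdot+z)-h_i+\mu-\lambda\ge0$. Together with submodularity, this gives $g_\lambda(\cdot+z)\succeq g_\mu$. The iteration commutes with translations, so
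\begin{equation}\label{eq:succ}
T_\lambda(\cdot+z)\succeq T_\mu.
\end{equation}
For $y\le x$, this yields
\[
T_\mu(x)-T_\mu(y)\le T_\lambda(x+z)-T_\lambda(y+z).
\]
The right-hand side is non-positive if $x+z\in K^n_\lambda$. This proves (ii).

Taking $z=0$ and $\mu=\lambda$ in \eqref{eq:succ} shows that $T_\lambda$ is submodular. Its minimizers on $\{y\le x\}$ therefore form a compact set closed under $\vee$. This set has a greatest element $\pi(x)$, and clearly $\pi(x)\in K^n_\lambda$. If $y\in K^n_\lambda$ and $y\le x$, then
\[
T_\lambda(y\vee\pi(x))\le T_\lambda(\pi(x))+T_\lambda(y)-T_\lambda(y\wedge\pi(x))\le T_\lambda(\pi(x)),
\]
so $y\le\pi(x)$.

Next, $\pi_i(x)\ge a$ if and only if $\inf\{T_\lambda(y)\colon y\le x,\ y_i\ge a\}\le V_\lambda(x)$. Both sides of this inequality are lower semicontinuous in $x$, so $\pi$ is Borel. Finally, iterating $V_\lambda=T_\lambda\circ\pi$ and using $V_\lambda\ge0$ shows that the control in (i) costs at most $V_\lambda(x)$. It is therefore optimal among $n$-controls.

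\emph{Proof of (iii).} The function $V_\lambda$ is non-increasing. Hence $x\in K^n_\lambda$ as soon as $\gamma_\lambda(x)\le\gamma_\lambda(y)$ for all $y\le x$. Let $w=\int_0^\Delta e^{-\delta t}dt$. There is $\kappa_1$, independent of $n$, such that
\[
\gamma_0(x)-\gamma_0(y)\le\kappa_1W(\|x\|)\,w\,s(x-y)\qquad(y\le x).
\]
For $s(x-y)\le1$ this follows from the bound on the $h_i$. For $s(x-y)>1$ it holds because $g$ is bounded below and is $O(W)$. In both cases we use $\E W(R_1)<\infty$. This proves the first claim.

In case (E),
\[
\partial_i\gamma_\lambda(y)\le w\bigl(\E\eta(y_i+R_1)-\lambda\bigr).
\]
By monotone convergence there is $b$, independent of $n$, such that this is negative whenever $y_i\le b$. This proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{T:index}}

Every sequence of subsets of $\R^d$ has a subsequence that converges, in the sense of Painlev\'e--Kuratowski, to a closed and possibly empty set \cite[Theorem 4.18]{RW}. By a diagonal argument, fix an infinite set $\mathcal N\subset\mathbb N$ along which $K^n_q$ converges to a set $L_q$ for every rational $q$. Thus each point of $L_q$ is a limit of points of $K^n_q$, and each subsequential limit of such points lies in $L_q$. The sets $L_q$ increase with $q$. Define
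\[
\hat\ell(x)=\inf\{q\in\mathbb Q\colon x\in L_q\},\qquad
\hat K_\lambda=\{\hat\ell\le\lambda\}=\bigcap_{q>\lambda}L_q.
\]
The function $\hat\ell$ is lower semicontinuous. Parts (ii) and (iii) of Proposition \ref{P:discrete} give
\begin{equation}\label{eq:hat}
\hat\ell(x-z)\le\hat\ell(x)+M|z|\quad(z\in\Gamma),\qquad\hat\ell(x)\le\kappa_1W(\|x\|).
\end{equation}
We will show that $\hat\ell=\ell$.

Convergence of sets does not by itself imply convergence of reflections, because a very small hole can cause a large jump. The next lemma shows that a small increase in price fills such holes.

\begin{lemma}\label{L:margin}
Let $A\subset\hat K_\lambda$ be compact, $z\in\Gamma$ and $\mu>\lambda+M|z|$. Then $A-z\subset K^n_\mu$ for all large $n\in\mathcal N$.
\end{lemma}

\begin{proof}
Choose a rational $q>\lambda$ and $\varepsilon>0$ such that $q+M(|z|+\varepsilon)\le\mu$ and the ball of radius $\varepsilon$ around $z$ lies in $\Gamma$. The $1$-Lipschitz functions $\operatorname{dist}(\cdot,K^n_q)$ tend to zero on $A$, and hence do so uniformly. So for large $n$, each $y\in A$ is within $\varepsilon$ of some $y_n\in K^n_q$. By Proposition \ref{P:discrete}(ii),
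\[
y-z=y_n-(z+y_n-y)\in K^n_\mu.\qedhere
\]
\end{proof}

\begin{proposition}\label{P:limit}
For all $x$ and $\lambda$, the reflecting control $D^\lambda$ of $\hat K_\lambda$ exists. It is adapted to the augmented filtration of $X$, is admissible, and is optimal at price $\lambda$.
\end{proposition}

\begin{proof}
Choose $z_j\in\Gamma$ with $z_j\to0$, and put $\mu_j=\lambda+M|z_j|+1/j$. By Lemma \ref{L:margin} there are $n_j\uparrow\infty$ in $\mathcal N$ such that
\begin{equation}\label{eq:inner}
\{y\in\hat K_\lambda\colon|y|\le j\}-z_j\subset K^{n_j}_{\mu_j}.
\end{equation}
Let $\xi^j$ be the optimal $n_j$-control of Proposition \ref{P:discrete}(i), for price $\mu_j$ and initial state $x-z_j$.

A bounded $n$-control $D$ is an $n_j$-control for large $j$, and $\Phi_{\mu_j}(x-z_j,D)\to\Phi_\lambda(x,D)$. Proposition \ref{P:reduction} therefore gives
\begin{equation}\label{eq:limsup}
\limsup_j\Phi_{\mu_j}(x-z_j,\xi^j)\le\inf_{D\in\A}\Phi_\lambda(x,D)<\infty.
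\end{equation}
Coercivity now implies $\sup_jU(\xi^j)<\infty$. By Fatou's lemma, almost surely
\begin{equation}\label{eq:tight}
\liminf_j\int_0^\infty e^{-\delta t}s(\xi^j_t)\,dt<\infty.
\end{equation}
Fix an outcome for which \eqref{eq:tight} holds. Below, feasibility refers to $\hat K_\lambda$ and the initial state $x$.

\emph{Step 1: limits are feasible.} Suppose that a subsequence of $\xi^j$ converges pointwise to a finite function $\xi$. Let $t$ be dyadic and let $q>\lambda$ be rational. For large $j$,
\[
x-z_j+X_t-\xi^j_t\in K^{n_j}_{\mu_j}\subset K^{n_j}_q.
\]
Hence $x+X_t-\xi_t\in\hat K_\lambda$. Since $\hat K_\lambda$ is closed and $X$ is right-continuous, the function $t\mapsto\xi_{t^+}$ is feasible.

\emph{Step 2: feasible functions are eventual upper bounds.} Let $a$ be feasible and let $T<\infty$. The points $x+X_t-a_t$, $t\le T$, form a bounded subset of $\hat K_\lambda$. By \eqref{eq:inner}, for large $j$,
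\[
x-z_j+X_t-a_t\in K^{n_j}_{\mu_j}\qquad(t\le T).
\]
Suppose that $\xi^j_{t^-}\le a_t$ at a grid time $t\le T$. Then the displayed point lies below the state just before the intervention at $t$. The control $\xi^j$ selects the greatest point of $K^{n_j}_{\mu_j}$ below that state, so $\xi^j_t\le a_t$. By induction, $\xi^j\le a$ on $[0,T]$.

\emph{Step 3: convergence.} By \eqref{eq:tight} and monotonicity in $t$, some subsequence of $\xi^j$ is locally bounded. Helly's theorem and Step 1 produce a feasible function. Step 2 then shows that the whole sequence is locally bounded.

By Steps 1 and 2, the right-continuous version of any subsequential limit is feasible and lies below every feasible function. So there is a least feasible function $D^\lambda$, and $\xi^j_t\to D^\lambda_t$ at every continuity point $t>0$ of $D^\lambda$. Coordinatewise,
\[
D^\lambda_t=\inf_{v>t,\ v\in\mathbb Q}\ \limsup_j\xi^j_v,
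\]
which proves adaptedness. Fatou's lemma and \eqref{eq:limsup} give
\[
\Phi_\lambda(x,D^\lambda)\le\inf_{D\in\A}\Phi_\lambda(x,D).
\]

\emph{Step 4: admissibility.} In case (P), the last inequality and coercivity give $\E\int_0^\infty e^{-\delta t}\|D^\lambda_t\|^p\,dt<\infty$. This suffices, because $\rho_t\le R_t+\|D^\lambda_t\|$. In case (E), Proposition \ref{P:discrete}(iii) shows that some barrier control $B^b$ is feasible. Then $D^\lambda\le B^b\in\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:index}]
We first record two consequences of minimality. The first is
\begin{equation}\label{eq:freeze}
x+X_t\in\hat K_\lambda\ \text{ for all }t<\tau\quad\Longrightarrow\quad D^\lambda=0\ \text{ on }[0,\tau).
\end{equation}
Indeed, replacing $D^\lambda$ by zero on $[0,\tau)$ leaves a feasible function.

For the second, suppose that $X^{D^\lambda}_t$ is an interior point of $\hat K_\lambda$. For small $\varepsilon>0$, replacing $D^\lambda$ on $[t,t+\varepsilon)$ by the constant $D^\lambda_t-\varepsilon\Delta D^\lambda_t$ also leaves a feasible function. Hence $\Delta D^\lambda_t=0$ and $D^\lambda$ is constant on $[t,t+\varepsilon)$. The set of such times is $dD^\lambda$-null.

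\emph{The function $\hat\ell$ is locally bounded.} By \eqref{eq:hat} and lower semicontinuity, it suffices to exclude the value $-\infty$. Suppose that $\hat\ell(y)=-\infty$. Then the open set $y-\Gamma$ lies in every $\hat K_\mu$. Start from a point $x$ of this set, and let $\tau>0$ be the exit time of $x+X$ from it. By \eqref{eq:freeze}, every $D^\mu$ vanishes on $[0,\tau)$.

Let $e$ be the constant control $(1,0,\dots,0)$. Lemma \ref{L:lattice}(i) and the optimality of $D^\mu$ give $\Phi_\mu(x,D^\mu\wedge e)\le\Phi_\mu(x,e)$. For $\mu<0$ it follows that
\[
\Phi_0(x,D^\mu\wedge e)-\Phi_0(x,e)\le\mu\bigl(U(e)-U(D^\mu\wedge e)\bigr)\le\mu\E\int_0^\tau e^{-\delta t}dt.
\]
The left-hand side is bounded below, which is a contradiction as $\mu\to-\infty$.

\emph{Identification of the index.} If $\lambda<\hat\ell(x)$, then $D^\lambda_0\ne0$, so $m(x)\ge\lambda$ by Lemma \ref{L:lattice}(iii). Thus $\hat\ell\le m$, and hence $\hat\ell\le\ell$. On the other hand, \eqref{eq:freeze} and the same lemma show that
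\begin{equation}\label{eq:interior}
m\le\lambda\quad\text{on the interior of }\hat K_\lambda.
\end{equation}
Let $z\in\Gamma$ and $\lambda>\hat\ell(x)+M|z|$. Since $\Gamma$ is open, \eqref{eq:hat} shows that $x-z$ is interior to $\hat K_\lambda$. Therefore $m(x-z)\le\hat\ell(x)+M|z|$. Letting $z\to0$ gives $\ell\le\hat\ell$.

So $\ell=\hat\ell$ and $K_\lambda=\hat K_\lambda$. This proves \eqref{eq:onesided} and (i).

\emph{Proof of (ii).} Let $D$ be optimal at price $\lambda$. By Lemma \ref{L:lattice}(ii),
\[
D^\mu\le D\le D^{\mu'}\qquad\text{for }\mu'<\lambda<\mu.
\]
As $\mu$ decreases to $\lambda$ along a sequence, $D^\mu$ increases. The right-continuous version of its limit is feasible for $\bigcap_{\mu>\lambda}K_\mu=K_\lambda$ and is at most $D$. Hence $D^\lambda\le D$.

The function $\mu\mapsto U(D^\mu)$ is non-increasing, so it has at most countably many discontinuities. If it is continuous at $\lambda$, then $U(D)=U(D^\lambda)$, and therefore $D=D^\lambda$.

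\emph{Proof of (iii).} The function $\lambda\mapsto G_\lambda(x)$ is finite and concave, and $U(D^\lambda)$ is a supergradient at $\lambda$. Thus
\[
G_{\lambda'}(x)-G_\lambda(x)=\int_\lambda^{\lambda'}U(D^\mu)\,d\mu.
\]
Since $\ell$ is locally bounded, \eqref{eq:freeze} shows that $D^{\lambda'}_t\downarrow0$ as $\lambda'\to\infty$. By \eqref{eq:reduction} and dominated convergence, $J_0(x,D^{\lambda'})\to J_0(x,0)$. For $\lambda'\ge0$ we have
\[
J_0(x,D^{\lambda'})\le G_{\lambda'}(x)\le J_0(x,0).
\]
Letting $\lambda'\to\infty$ gives \eqref{eq:value}.
\end{proof}

\subsection{Proof of Theorem \ref{T:boundary}}

We use a comparison property of \eqref{eq:minmax}. Let $\tilde g$ be another continuous reduced cost of growth $O(W)$, with continuous derivatives $\tilde h_i$, and let $\tilde m$ be its min--max function. Then, for every $a\in\R$,
\begin{equation}\label{eq:comparison}
\tilde h_i\ge h_i+a\ \text{ for all }i\le k\quad\Longrightarrow\quad\tilde m\ge m+a.
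\end{equation}
Indeed, $(\tilde g-g)(X^D_t)-(\tilde g-g)(X^{D'}_t)\ge a\,s(D'_t-D_t)$ when $D'\ge D$. So every quotient in \eqref{eq:minmax} increases by at least $a$.

\begin{proof}[Proof of Theorem \ref{T:boundary}]
(i) The function $\ell$ is locally bounded and Borel. By \eqref{eq:onesided}, the distribution $z\cdot\nabla\ell+M|z|$ is non-negative for every $z\in\Gamma$, and hence is a Radon measure. The open cone $\Gamma$ contains a basis of $\R^d$, so $\ell\in BV_{\rm loc}$. By the coarea formula \cite[Theorem 3.40]{AFP}, the perimeter of $K_\lambda$ in a bounded open set, integrated over $\lambda$, equals the total variation of $\ell$ in that set. The perimeter is therefore finite for almost every $\lambda$.

(ii) Taking $\Gamma=\R^d$ in \eqref{eq:onesided} shows that $\ell$ is $M$-Lipschitz. Continuity gives $\partial K_\lambda\subset\{\ell=\lambda\}$, and together with \eqref{eq:interior} it gives $m=\ell$.

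Almost all level sets of a Lipschitz function are countably $\mathcal H^{d-1}$-rectifiable, and
\[
\int_\R\mathcal H^{d-1}\bigl(B\cap\{\ell=\lambda\}\bigr)\,d\lambda=\int_B|\nabla\ell|\,dx;
\]
see \cite[3.2.11 and 3.2.15]{Fe}. This yields \eqref{eq:area}. For the last assertion, take for $B$ the set where $\nabla\ell$ vanishes or does not exist. The right-hand side is then zero.

(iii) Apply \eqref{eq:comparison} to $\tilde g=g(\cdot+t\nu)$, for which $\tilde m=m(\cdot+t\nu)$. This gives $\ell(x+t\nu)\ge\ell(x)+\varepsilon t$ for $t\ge0$. Hence, for each $y\in\nu^\perp$, there is exactly one $t(y)$ with $\ell(y+t(y)\nu)=\lambda$, and
\[
K_\lambda=\{y+t\nu\colon y\in\nu^\perp,\ t\le t(y)\}.
\]
The Lipschitz bound on $\ell$ gives $\varepsilon|t(y)-t(y')|\le M|y-y'|$.
\end{proof}

\subsection{The Wiener--Hopf factorization and proof of Theorem \ref{T:line}}

Let $d=1$. Put $\Psi_\lambda(y)=\E g_\lambda(y+I)$, so that $\Psi_\lambda'=Q-\lambda$. The variable $X_{e_\delta}-S$ is independent of $S$ and has the law of $I$; see \cite[Chapter VI]{Be}. Under the control $B^b$, the state at time $e_\delta$ is $(x+S)\wedge b+(X_{e_\delta}-S)$. Hence
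\begin{equation}\label{eq:WH}
\delta\Phi_\lambda(x,B^b)=\E\Psi_\lambda\bigl((x+S)\wedge b\bigr),\qquad
\delta\Phi_\lambda(x,0)=\E\Psi_\lambda(x+S).
\end{equation}

The following lemma is essentially the barrier theorem of \cite{NY,MMO}. We prove it because we need it for costs with less smoothness.

\begin{lemma}\label{L:barrier}
Under Assumption \ref{A:process}, let $g$ be any continuously differentiable function on $\R$ with $(1+|x|)|g'(x)|=O(W(|x|))$. Suppose that $Q=\E g'(\cdot+I)$ is non-decreasing. Then, for every $b$ and $x$, the control $B^b$ minimizes $\Phi_{Q(b)}(x,\cdot)$ over $\A$. Moreover, $m=Q$.
\end{lemma}

\begin{proof}
Let $\lambda=Q(b)$ and $u=\Phi_\lambda(\cdot,B^b)$. By \eqref{eq:WH}, $u$ is non-increasing and $O(W)$, and
\[
A(x):=\Phi_\lambda(x,0)-u(x)=\E\int_0^\infty e^{-\delta t}\varphi\Bigl(x+\sup_{v\le t}X_v\Bigr)dt,
\]
where $\varphi(y)=\Psi_\lambda(y\vee b)-\Psi_\lambda(b)$ is non-negative and non-decreasing.

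Restricting the integral to $t\ge\Delta$, and the supremum to $v\ge\Delta$, gives $A\ge e^{-\delta\Delta}\E A(\cdot+X_\Delta)$. With the notation \eqref{eq:gamma}, this means
\[
u\le\gamma_\lambda+e^{-\delta\Delta}\E u(\cdot+X_\Delta).
\]
Iterate this inequality along a bounded $n$-control $D$, using $u(x)\le u(y)$ for $y\le x$ at each intervention. The remainder tends to zero by Lemma \ref{L:range}, so $u(x)\le\Phi_\lambda(x,D)$. The approximation in Proposition \ref{P:reduction} extends this to every $D\in\A$.

Now apply Lemma \ref{L:lattice}(iii). The choice $b=x$ gives $m(x)\le Q(x)$, and each $b<x$ gives $m(x)\ge Q(b)$. Since $Q$ is continuous, $m=Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:line}]
(i) The functions $\underline h\le h\le\overline h$ are finite and continuous, and they satisfy the growth bound on $g'$ in Lemma \ref{L:barrier}. The outer two are non-decreasing. Apply that lemma to their primitives, and use \eqref{eq:comparison}. This gives the stated bounds for $m$. The bounds are continuous, so they also hold for $\ell$. By monotone convergence they tend to $\pm\infty$ as $x\to\pm\infty$, and hence so do $\ell$ and $Q$.

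(ii) If $Q$ is non-decreasing, it takes every real value. Lemma \ref{L:barrier} then gives an optimal barrier at every price, and $\ell=Q$.

Conversely, suppose that for every $\mu$ a barrier $b(\mu)$ is optimal from all initial states. Comparing two barriers in \eqref{eq:WH}, with $x$ above both, shows that $b(\mu)$ minimizes $\Psi_\mu$. Every minimizer of $\Psi_\mu$ lies at or above every minimizer of $\Psi_\lambda$ when $\mu>\lambda$. In particular, $b(\cdot)$ is non-decreasing.

Suppose that $Q$ is not non-decreasing. Then the superlinear function $\Psi_0$ differs from its convex envelope. So there are $\lambda$ and two minimizers $b_1<b_2$ of $\Psi_\lambda$ such that $\Psi_\lambda>\min\Psi_\lambda$ on $(b_1,b_2)$. Let $b_+=\lim_{\mu\downarrow\lambda}b(\mu)$, so that $b_+\ge b_2$. Fix $x\in(b_1,b_2)$, and let $\mu\downarrow\lambda$ in the inequality $\Phi_\mu(x,B^{b(\mu)})\le\Phi_\mu(x,B^{b_1})$. By \eqref{eq:WH},
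\[
\E\Psi_\lambda\bigl((x+S)\wedge b_+\bigr)\le\min\Psi_\lambda.
\]
This is impossible, because $\p(S<b_2-x)>0$ by right-continuity of $X$.

(iii) By Theorem \ref{T:index} with $\Gamma=(0,\infty)$, the function $\ell(x)+Mx$ is non-decreasing. Being lower semicontinuous, it is left-continuous.

Let $y_0<\dots<y_{2^n}$ divide $[a,b]$ into equal parts. Let $N^n_\lambda$ count the indices $j$ with $\ell(y_j)\le\lambda<\ell(y_{j-1})$. Then
\[
\int_\R N^n_\lambda\,d\lambda=\sum_j\bigl(\ell(y_{j-1})-\ell(y_j)\bigr)^+\le M(b-a).
\]

The values taken by $\ell$ at its local minima form a countable set. Take $\lambda$ outside this set, and let $y\in(a,b)$ be the right endpoint of a component of $\{\ell>\lambda\}$. Then $\ell>\lambda$ immediately to the left of $y$, and $\ell(y)=\lambda$ by left-continuity. Since $y$ is not a local minimum, there are points arbitrarily close to $y$, on its right, where $\ell<\lambda$. By left-continuity these can be chosen among the subdivision points.

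Thus every neighbourhood of $y$ contributes to $N^n_\lambda$ for all large $n$. It follows that $N_\lambda(a,b)\le\liminf_nN^n_\lambda$, and Fatou's lemma gives the integral bound.

Finally, $\ell(\pm\infty)=\pm\infty$. So for $\lambda$ in a bounded set there are fixed $a<b$ with $(-\infty,a]\subset K_\lambda\subset(-\infty,b)$. For almost every such $\lambda$, the set $K_\lambda$ then has finitely many components.
\end{proof}

\section{Applications and examples}\label{S:examples}

\begin{example}[Abatement at several sources under a random standard]
We extend the pollution model of \cite{MMO}. Let $d=k+1$. The coordinates $x_1,\dots,x_k$ are the logarithmic emission rates of $k$ sources, and $x_d$ is an uncontrolled regulatory standard. The coordinates may be dependent and may jump together, in either direction. Assume (E).

Source $i$ is found in breach with probability $\chi(x_i-x_d)$, where $\chi(t)=1/(1+e^{-t})$. A single fine is paid at rate $F\ge0$ if any source is in breach. We take
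\begin{gather*}
f(x)=\sum_{i\le k}A_ie^{\alpha_ix_i}+\Theta(x),\qquad c_i(x)=B_ie^{-\beta_ix_i},\\
\Theta(x)=F\Bigl(1-\prod_{i\le k}\bigl(1-\chi(x_i-x_d)\bigr)\Bigr),
\end{gather*}
with $A_i,B_i>0$ and $0<\alpha_i,\beta_i<\theta$. Put $\phi_i(z)=\log\E e^{zX^i_1}$. By convexity $\phi_i(-\beta_i)<\delta$, and
\[
h_i(x)=A_i\alpha_ie^{\alpha_ix_i}-\bigl(\delta-\phi_i(-\beta_i)\bigr)B_ie^{-\beta_ix_i}+\partial_i\Theta(x).
\]

The function $\Theta$ has bounded derivatives, and $\partial_i\partial_j\Theta\le0$ for distinct $i,j\le k$. After adding $x_d^2$ to $f$, all our assumptions hold, with
\[
\Gamma=\{z\colon z_1,\dots,z_k>0\},\qquad M=\max_i\operatorname{Lip}(\partial_i\Theta).
\]
The reduced cost is not convex when $F$ is large. Nevertheless, at every price the optimal policy is the least abatement that keeps the index at or below $\lambda$. For almost every price, the tolerated region has locally finite perimeter.

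For one source and a fixed standard we may take $d=1$. Theorem \ref{T:line} then gives finitely many tolerated emission ranges for almost every price. If also $F=0$, then $\ell=Q$, and we recover the threshold of \cite{MMO}.
\end{example}

\begin{example}[A random marginal cost]
Let $d=2$, $k=1$ and $\E|X_1|^2<\infty$. Take $C(x)=x_1x_2$, so that the second coordinate is the marginal cost of lowering the first. Let $f(x)=f_0(x_1)$, where $f_0'$ is Lipschitz and $\liminf_{|t|\to\infty}f_0(t)/t^2>0$. The function $f_0$ may have any number of wells.

After adding a large multiple of $x_2^2$ to $f$, the assumptions hold with $p=2$ and $\Gamma=\R^2$. Here
\[
h_1(x)=f_0'(x_1)-\delta x_2+\text{const}.
\]
Theorem \ref{T:boundary}(iii) applies with $\nu=(0,-1)$. Thus at every price the free boundary is a Lipschitz graph over the controlled coordinate, and reflection in the region above it is optimal.
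\end{example}

\begin{example}[Exceptional prices]\label{X:wild}
Let $X$ be any square-integrable L\'evy process in $\R^d$. Let $k=1$ and write $x=(x_1,\hat x)$. Let $O$ be a bounded open set with $\overline O\subset\{x_1>0\}$, and put $H=\{x_1\le0\}\cup\overline O$. We construct smooth costs for which $\partial K_0\supset\partial H$.

Choose smooth non-negative functions as follows:
\begin{itemize}
\item $a_0(t)$ is positive exactly for $t<0$, and equals $-t$ for $t\le-1$;
\item $a_1(x)$ is positive exactly on $O$;
\item $f_0(t)$ is positive exactly for $t>0$, and equals $t^2$ for $t\ge1$;
\item $f_1(x)$ vanishes exactly on $\overline O$, and equals $1$ outside a compact set.
\end{itemize}
Set
\[
f(x)=f_0(x_1)f_1(x),\qquad c_1(x)=a_0(x_1)+a_1(x),\qquad
C(x)=\int_0^{x_1}c_1(t,\hat x)\,dt-|\hat x|^2.
\]
All derivatives of $f$ and $C$ of order at least two are bounded. Hence $g$ has bounded Hessian, and
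\[
g(x)=(x_1^+)^2+\tfrac\delta2(x_1^-)^2+\delta|\hat x|^2+O(1+|x|).
\]
The assumptions hold with $p=2$ and $\Gamma=\R^d$.

Clearly $J_0\ge0$. Consider the $n$-control that moves the state, at each grid time, to the greatest point of $H$ below it. It pays no control cost, because $c_1=0$ outside $H$. It is dominated by the barrier control $B^0$. For almost every $t$, the distance from its state to $H$ tends to zero as $n\to\infty$. Since $f=0$ on $H$, dominated convergence gives $G_0\equiv0$.

An optimal control at price zero therefore keeps the state in $H$, and makes no initial jump from a point where $c_1>0$. By Theorem \ref{T:index} and \eqref{eq:freeze},
\[
\operatorname{int}K_0\subset H\subset K_0.
\]
Consequently $\partial H\subset\partial K_0$.

Now take a Cantor set of positive length in $[1,2]$. Let $O$ be the union of the intervals removed at even stages of its construction, multiplied by $(0,1)^{d-1}$. Then $\partial K_0$ has positive volume, and for $d=1$ the set $K_0$ has infinitely many components. So ``almost every'' cannot be replaced by ``every'' in Theorem \ref{T:boundary}(ii) or in Theorem \ref{T:line}(iii).
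\end{example}

\begin{example}[No noise]
Let $X\equiv0$. It is then optimal to jump at time zero to a minimizer of $g_\lambda$ on $\{y\le x\}$. For $d=1$, Lemma \ref{L:lattice}(iii) gives
\[
\ell(x)=\sup_{y<x}\frac1{x-y}\int_y^xh(t)\,dt.
\]
This is the one-sided Hardy--Littlewood maximal function of $h$, whereas $Q=h$. So $\ell$ and $Q$ can differ when $Q$ is not monotone.

The same setting shows that submodularity cannot be dropped from Theorem \ref{T:index}, even for convex costs. Let $d=k=2$, $\lambda=0$ and $g(x)=x_1^2+x_1x_2+x_2^2$. From $(1,-1)$ the only optimal move is to $(\frac12,-1)$, so a set whose reflecting control is always optimal must contain that point. From $(1,1)$, the reflecting control would then lead to a point above $(\frac12,-1)$. But the only optimal move from $(1,1)$ is to $(0,0)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

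\bibitem{APP} F.~Avram, Z.~Palmowski and M.~R. Pistorius. On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function. \emph{Ann. Appl. Probab.} 25 (2015), 1868--1935.

\bibitem{AM} P.~Azcue and N.~Muler. Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Math. Finance} 15 (2005), 261--308.

\bibitem{BEK} P.~Bank and N.~El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32 (2004), 1030--1067.

\bibitem{BBBB} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{Be} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{BR} A.~Budhiraja and K.~Ross. Existence of optimal controls for singular control problems with state constraints. \emph{Ann. Appl. Probab.} 16 (2006), 2235--2255.

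\bibitem{CCN} V.~Caselles, A.~Chambolle and M.~Novaga. Regularity for solutions of the total variation denoising problem. \emph{Rev. Mat. Iberoam.} 27 (2011), 233--252.

\bibitem{CH} M.~B. Chiarolla and U.~G. Haussmann. The free boundary of the monotone follower. \emph{SIAM J. Control Optim.} 32 (1994), 690--727.

\bibitem{Co} A.~Cohen. On singular control problems, the time-stretching method, and the weak-M1 topology. arXiv:1905.02608.

\bibitem{DFM} T.~De Angelis, G.~Ferrari and J.~Moriarty. A non convex singular stochastic control problem and its related optimal stopping boundaries. arXiv:1405.2442.

\bibitem{DF} J.~Dianetti and G.~Ferrari. Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls. arXiv:2103.08487.

\bibitem{Fe} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{FS} G.~Ferrari and P.~Salminen. Irreversible investment under L\'evy uncertainty: an equation for the optimal boundary. arXiv:1411.2395.

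\bibitem{FRS} A.~Figalli, X.~Ros-Oton and J.~Serra. Generic regularity of free boundaries for the obstacle problem. \emph{Publ. Math. IH\'ES} 132 (2020), 181--292.

\bibitem{HR} J.~M. Harrison and M.~I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.} 9 (1981), 302--308.

\bibitem{JMP} M.~Junca, H.~A. Moreno-Franco and J.-L. P\'erez. An optimal multibarrier strategy for a singular stochastic control problem with a state-dependent reward. arXiv:2308.02095.

\bibitem{Kr} \L.~Kruk. Optimal policies for $n$-dimensional singular stochastic control problems. Part I: The Skorokhod problem. \emph{SIAM J. Control Optim.} 38 (2000), 1603--1622.

\bibitem{Mo} R.~Monneau. On the number of singularities for the obstacle problem in two dimensions. \emph{J. Geom. Anal.} 13 (2003), 359--389.

\bibitem{MMO} E.~Mordecki, N.~Muler and F.~Oli\'u. Singular control with state-dependent costs for L\'evy processes. arXiv:2605.15993.

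\bibitem{NY} K.~Noba and K.~Yamazaki. On singular control for L\'evy processes. arXiv:2008.03021.

\bibitem{RW} R.~T. Rockafellar and R.~J-B Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Sa} H.~Saarinen. Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739.

\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Se} J.~Sexton. On the role of Gittins index in singular stochastic control: semi-explicit solutions via the Wiener--Hopf factorisation. arXiv:1401.4109.

\bibitem{SS} H.~M. Soner and S.~E. Shreve. A free boundary problem related to singular stochastic control: the parabolic case. \emph{Comm. Partial Differential Equations} 16 (1991), 373--424.

\bibitem{To} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26 (1978), 305--321.

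\bibitem{Wh} P.~Whittle. Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.} 25A (1988), 287--298.

\end{thebibliography}

\end{document}
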